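# Sets and Rates of Nonconvergence for Least-Squares Estimation in Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded injective linear operator, with unbounded inverse, between separable real Hilbert spaces. Let $x_N$ minimize $\|Ax-Ax^*\|$ over the span of the first $N$ vectors of an orthonormal basis. We characterize the sets $K$ for which a single basis gives $\|x_N\|\to\infty$ for every $x^*\in K$. The criterion does not involve $A$, and when it holds the divergence can be made arbitrarily fast. We also determine all error sequences that can occur for one given $x^*\ne0$, and all positive sequences $\{s_N\}$ for which $\|x_N-x^*\|/s_N\to\|x^*\|$ can be arranged on any prescribed $\sigma$-compact set.

**Key Words.** Ill-posed problems, least-squares projection, sets of divergence, prescribed errors, weak compactness.

## 1. Introduction

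Consider the equation

$$Ax=b,\tag{1}$$

where $A:X\to Y$ is a bounded injective linear operator between separable real Hilbert spaces. We assume throughout that $A^{-1}$ is unbounded, so that (1) is ill posed. Compactness of $A$ is not assumed. The data will always be exact: $b=Ax^*$.

An orthonormal basis $\{e_n\}$ of $X$ determines trial spaces $X_N:=\operatorname{sp}\{e_1,\dots,e_N\}$. The least-squares approximant $x_N$ solves the problem

$$\text{minimize } \|Ax-Ax^*\|\quad\text{over } x\in X_N.\tag{2}$$

The residuals tend to zero, but the errors need not. Seidman (Ref. 1, Theorem 3.1) proved that, if $A$ is compact and $x^*$ is not a finite combination of singular vectors, some basis makes $\{x_N\}$ unbounded. His basis depends on $x^*$, and the even-numbered approximants in his construction converge. He suggested that $x^*\neq0$ should suffice and that the whole sequence might be made to diverge.

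Spies and Temperini (Ref. 2) showed that the speed of divergence has no general bound. Given nonzero data and a positive sequence $\{s_N\}$, they construct a compact injective operator and trial spaces with $\|x_N-x^*\|\ge s_N$. Their result again concerns one solution, and the operator is part of the construction.

Criteria for convergence with given trial spaces appear in Refs. 3–5 and are surveyed and extended in Ref. 6. In particular, convergence for every $x^*$ is equivalent to uniform boundedness of the maps $x^*\mapsto x_N$. When this fails, the Banach–Steinhaus theorem gives many unbounded sequences $\{x_N\}$. It does not give divergence of the full sequence, and it does not let one prescribe the solutions affected.

In this paper, $A$ is given and only the basis is at our disposal. A set is called *(weakly) $\sigma$-compact* if it is a countable union of (weakly) compact sets. We prove three results.

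(i) For every $x^*\ne0$ and every positive sequence $\{s_N\}$, there is a basis with $\|x_N-x^*\|=s_N$ for all $N$ (Theorem 2.1).

(ii) A set $K\subset X$ admits one basis with $\|x_N\|\to\infty$ for all $x^*\in K$ if and only if $K$ lies in a weakly $\sigma$-compact set disjoint from some dense linear subspace. In that case, the divergence can be made faster than any prescribed rate (Theorem 3.1).

(iii) Let $\{s_N\}$ be positive. Every $\sigma$-compact set $K$ admits a basis with $\|x_N-x^*\|/s_N\to\|x^*\|$ for all $x^*\in K$ if and only if $\inf s_N>0$ and $s_{N+1}/s_N\to1$ (Theorem 4.1).

The first result confirms Seidman's suggestion, and it replaces the inequality of Ref. 2 by an equality, for every $A$ as above. The second is the main theorem. It implies, for example, that each such $A$ on $L^2(0,1)$ has a basis for which (2) diverges, as fast as we wish, for *every* nonzero bounded function $x^*$. The third shows that slow divergence and bounded nonconvergence also occur simultaneously on whole classes of solutions.

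## 2. Nonconvergence for a Single Solution

We begin with notation used throughout. Put

$$[x,y]:=\langle Ax,Ay\rangle,\qquad \|x\|_A:=\|Ax\|.$$

Orthogonality for this inner product is called *$A$-orthogonality*. Unqualified metric and topological terms refer to the given inner product of $X$. Subspaces need not be closed.

For a finite-dimensional subspace $Z$, let $P_Z$ be the $A$-orthogonal projection onto $Z$, and let $Z^\circ:=(A^*AZ)^\perp$ be its kernel. We write $P_u$ when $Z=\operatorname{sp}\{u\}$. Thus,

$$P_uy=[y,u]\,u/\|u\|_A^2,\qquad x_N=P_{X_N}x^*.$$

The operator $P_Z$ is bounded and of finite rank, hence continuous from the weak topology to the norm topology. It depends continuously, in operator norm, on a basis of $Z$. For $A$-orthogonal $Z,Z'$, one has $P_{Z+Z'}=P_Z+P_{Z'}$.

If $V$ is a dense subspace and $E$ is a closed subspace of finite codimension, then $V\cap E$ is dense in $E$. Indeed, $V$ contains a complement of $E$, and one may project along that complement. Finally, to construct an orthonormal basis, it suffices to construct increasing subspaces $X_N$ with $\dim X_N=N$ and dense union.

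**Lemma 2.1.** Let $V$ be a dense subspace, $F$ a finite-dimensional subspace, and $\varepsilon>0$. There is $w\in V$, both orthogonal and $A$-orthogonal to $F$, with $\|w\|=1$ and $\|w\|_A\le\varepsilon$.

*Proof.* Since $A^*$ has dense range,

$$\sup_n\|w_n\|<\infty\ \text{ and }\ Aw_n\to0\quad\text{imply}\quad w_n\rightharpoonup0.\tag{3}$$

Take unit vectors $w_n$ with $Aw_n\to0$. By (3), their orthogonal projections on $F+A^*AF$ tend to zero. Subtract these projections, approximate by elements of $V\cap(F+A^*AF)^\perp$, and normalize. ∎

Our constructions combine such nearly annihilated vectors with other vectors to form trial directions. This device, applied to pairs of singular vectors, is the one used in Ref. 1. The following statement is similar in spirit to the theorem on prescribed GMRES residuals in Ref. 7, although here the operator is fixed.

**Theorem 2.1.** Let $x^*\ne0$, and let $\{s_N\}$ be nonnegative. There is an orthonormal basis with

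$$\|x_N-x^*\|=s_N,\qquad N=1,2,\dots,$$

if and only if each zero term of $\{s_N\}$ is followed only by zeros.

*Proof.* Necessity holds because $x_N=x^*$ exactly when $x^*\in X_N$.

Suppose first that all $s_N>0$. We shall choose $A$-orthonormal vectors $f_0,f_1,\dots$ and real numbers $t_0,t_1,\dots$, starting with

$$f_0:=x^*/\|x^*\|_A,\qquad t_0:=1/\|x^*\|_A.$$

Put $F_N:=\operatorname{sp}\{f_0,\dots,f_N\}$ and $F:=\bigcup F_N$. Define a linear functional $\ell$ on $F$ by $\ell(f_i):=t_i$, and set

$$X_N:=F_N\cap\ker\ell,\qquad r_N:=\sum_{i=0}^Nt_if_i.$$

The spaces $X_N$ increase and have dimension $N$. The $A$-orthogonal complement of $X_N$ in $F_N$ is spanned by $r_N$, and $[x^*,r_N]=1$. Hence, $x^*-x_N=r_N/\|r_N\|_A^2$. It therefore suffices to arrange that

$$\|r_N\|/\|r_N\|_A^2=s_N\qquad(N\ge1),\tag{4}$$

that $F$ is dense, and that $\ell$ is unbounded. The last two properties make $\bigcup X_N=\ker\ell$ dense.

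Fix a dense sequence $\{v_k\}$. At stage $k$, suppose that the choices have been made up to $N=2k-2$, and write $r=r_N$. Choose $v\in F_N^\circ$ with $\|v\|_A=1$ and $v_k\in F_N+\operatorname{sp}\{v\}$. Set $\tau:=2k\|v\|$, and fix $\mu$ so large that

$$\tau(\mu-\|v\|)/\sqrt2-\|r\|>s_{N+1}(\|r\|_A^2+\tau^2).\tag{5}$$

By Lemma 2.1, there are vectors $h$, $A$-orthogonal to $F_N$ and $v$, with $\|h\|_A=1$ and with $\|h\|\ge\mu$ as large as desired. For such an $h$, put

$$\varepsilon:=\frac{\mu}{\|h\|},\qquad f:=\frac{v+\varepsilon h}{\sqrt{1+\varepsilon^2}},\qquad f':=\frac{h-\varepsilon v}{\sqrt{1+\varepsilon^2}}.$$

The vectors $f,f'$ are $A$-orthonormal, lie in $F_N^\circ$, and satisfy

$$\frac{\mu-\|v\|}{\sqrt2}\le\|f\|\le\mu+\|v\|,\qquad \|f'\|\ge\frac{\|h\|-\|v\|}{\sqrt2}.\tag{6}$$

The continuous function $t\mapsto\|r+tf\|/(\|r\|_A^2+t^2)$ exceeds $s_{N+1}$ at $t=\tau$, by (5), and tends to zero at infinity. It thus equals $s_{N+1}$ at some $t>\tau$. This $t$ satisfies

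$$s_{N+1}t^2\le\|r\|+t(\mu+\|v\|).$$

Consequently, both norms of $r':=r+tf$ are bounded independently of $h$. By (6), we can now fix $h$ so that

$$\|r'-f'\|/(\|r'\|_A^2+1)>s_{N+2}.$$

Continuity again gives $t'<-1$ with

$$\|r'+t'f'\|/(\|r'\|_A^2+t'^2)=s_{N+2}.$$

Take $(f_{N+1},t_{N+1}):=(f,t)$ and $(f_{N+2},t_{N+2}):=(f',t')$. Then (4) holds for the two new indices, $v_k\in F_{N+2}$, and

$$\ell(v)=\frac{t-\varepsilon t'}{\sqrt{1+\varepsilon^2}}\ge\frac{\tau}{\sqrt2}\ge k\|v\|.$$

Thus, $F$ is dense and $\ell$ is unbounded.

If the first zero term is $s_m$, apply the construction with the zeros replaced by ones, and retain $X_0:=\{0\},X_1,\dots,X_{m-1}$. Put $X_m:=X_{m-1}+\operatorname{sp}\{x^*\}$, and complete the basis arbitrarily. ∎

## 3. Nonconvergence on a Set of Solutions

The preceding basis is adapted to one vector $x^*$. We now ask for a basis that fails on a prescribed set. The obvious obstruction is that (2) eventually recovers each element of the dense subspace $\bigcup X_N$ exactly. In the following sense, it is the only obstruction.

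**Theorem 3.1.** For $K\subset X$, the following are equivalent.

(a) There is an orthonormal basis such that, for each $x^*\in K$, no subsequence of $\{x_N\}$ converges in norm to $x^*$.

(b) $K$ is contained in a weakly $\sigma$-compact set that is disjoint from some dense subspace of $X$.

(c) For every positive sequence $\{s_N\}$, there is an orthonormal basis such that, for each $x^*\in K$,

$$\|x_N-x^*\|\ge s_N\quad\text{for all sufficiently large }N.\tag{7}$$

More precisely, let $V$ be any dense subspace of countable dimension, and let $K_1\subset K_2\subset\cdots$ be weakly compact sets disjoint from $V$. Given $\{s_N\}$, there is an orthonormal basis with linear span $V$ for which (7) holds on each $K_j$, with a threshold for $N$ depending only on $j$.

*Proof.* Clearly, (c) implies (a).

Assume (a), and let $x^*\in K$. We claim that

$$\liminf\|x_N\|>\|x^*\|.\tag{8}$$

This is the subsequence form of the criterion of Groetsch and Neubauer (Ref. 3). If (8) fails, there is a subsequence whose norms tend to a limit at most $\|x^*\|$. Since $Ax_N\to Ax^*$, this subsequence converges weakly to $x^*$ by (3), and hence in norm, contrary to (a).

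By (8), $K$ is covered by the countably many sets

$$\{y:\ \|y\|\le q,\ \ \|P_{X_N}y\|\ge q'\text{ for all }N\ge m\},$$

where $0<q<q'$ are rational and $m\ge1$ is an integer. Each is bounded and weakly closed, so is weakly compact. None meets $\bigcup X_N$. This proves (b).

Every dense subspace contains a dense subspace of countable dimension. Hence, (b) implies (c) once the last assertion of the theorem is proved. Write $V=\operatorname{sp}\{v_1,v_2,\dots\}$, assume as we may that $K_1\ne\emptyset$, and put

$$\sigma_N:=N+\max_{n\le N}s_n.$$

*Step 1.* For each $k$ and each finite-dimensional $U\subset V$, there are a finite-dimensional $G\subset V\cap U^\circ$ and $c>0$ with

$$\|P_Gy\|_A\ge c,\qquad y\in K_k.\tag{9}$$

Indeed, if $y\in K_k$, then $y-P_Uy$ is a nonzero element of $U^\circ$, and $[y,y-P_Uy]>0$. By density, $[y,g]\ne0$ for some $g\in V\cap U^\circ$. Thus, the weakly open sets $\{y:[y,g]\neq0\}$, with $g\in V\cap U^\circ$, cover $K_k$. Let $G$ be spanned by the vectors $g$ of a finite subcover. The function $\|P_Gy\|_A$ is positive and weakly continuous on $K_k$, which gives (9).

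*Step 2.* We construct mutually $A$-orthogonal finite-dimensional subspaces $G_k,L_k,W_k$ of $V$. The order of the choices matters: $G_{k+1}$ is chosen before $W_k$.

Obtain $G_1,c_1$ from Step 1 for $K_1$ and $U=\{0\}$. At stage $k\ge1$, let $U$ be the sum of the spaces already chosen, namely $G_j$ for $j\le k$ and $L_j,W_j$ for $j<k$. First put

$$L_k:=\operatorname{sp}\{v_k-P_Uv_k\},$$

which may be zero. Next obtain $G_{k+1},c_{k+1}$ from Step 1 for $K_{k+1}$ and $U+L_k$. With $d_j:=\dim G_j$, set

$$m_k:=k+2(d_1+\dots+d_{k+1}),\qquad \mu_k:=4\sigma_{m_k}/c_k.$$

Now apply Lemma 2.1 successively $d_k$ times. Since $K_k$ is bounded, this gives orthonormal, mutually $A$-orthogonal vectors $w_1,\dots,w_{d_k}\in V$, each both orthogonal and $A$-orthogonal to $U+L_k+G_{k+1}$, such that

$$\mu_k\|w_i\|_A\le1,\qquad \mu_k|[y,w_i]|\le\frac{c_k}{2\sqrt{d_k}}\quad(y\in K_k).\tag{10}$$

Let $W_k$ be their span. Take an $A$-orthonormal basis $g_1,\dots,g_{d_k}$ of $G_k$, and define

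$$u_i:=g_i+\mu_kw_i,\qquad T_k:=\operatorname{sp}\{u_1,\dots,u_{d_k}\}\subset G_k+W_k.$$

The $u_i$ are mutually $A$-orthogonal, and $\|u_i\|_A^2\le2$.

Let $Q_k$ be the ordinary orthogonal projection onto $W_k$. Since $G_k\perp W_k$,

$$Q_kP_{T_k}y=\mu_k\sum_i\frac{[y,u_i]}{\|u_i\|_A^2}\,w_i.$$

For $y\in K_k$, it follows from (9) and (10) that

$$\|Q_kP_{T_k}y\|\ge\frac{\mu_k}{2}\Big(\sum_i[y,u_i]^2\Big)^{1/2}\ge\frac{\mu_kc_k}{4}=\sigma_{m_k}.\tag{11}$$

*Step 3.* Put $S_1:=T_1$ and, for $k\ge1$,

$$R_k:=\sum_{j<k}(G_j+W_j)+\sum_{j\le k}L_j+T_{k+1},\qquad S_{k+1}:=T_k+R_k.$$

Then,

$$T_k\subset S_k\subset S_{k+1},\qquad \dim S_{k+1}\le m_k,\qquad v_k\in S_{k+2}.$$

In particular, $\bigcup S_k=V$. Refine this chain in any way to a chain $\{X_N\}$ with $\dim X_N=N$.

The space $R_k$ is $A$-orthogonal to $T_k$. It is also orthogonal to $W_k$. To see this, note that $T_{k+1}\subset G_{k+1}+W_{k+1}$, that $W_{k+1}$ was chosen orthogonal to $W_k$, and that all the other spaces involved were chosen before $W_k$.

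Suppose that $S_k\subset X_N\subset S_{k+1}$. Then $X_N=T_k+(X_N\cap R_k)$ is an $A$-orthogonal sum, so $Q_kP_{X_N}=Q_kP_{T_k}$. By (11),

$$\|P_{X_N}y\|\ge\sigma_{m_k}\ge\sigma_N,\qquad y\in K_k.$$

Since the sets $K_k$ increase, we obtain $\|P_{X_N}y-y\|\ge s_N$ for all $y\in K_j$ as soon as $N\ge\dim S_j$ and $N\ge\sup_{K_j}\|y\|$. ∎

The requirement that one basis give $\|x_N\|\to\infty$ throughout $K$ lies between (c) and (a), so it is also equivalent to (b). For linear classes of solutions, the criterion simplifies.

**Corollary 3.1.** Let $M$ be a weakly $\sigma$-compact subspace of $X$, for instance a closed subspace or the range of a bounded operator on $X$. The conditions of Theorem 3.1 hold for $K=M\setminus\{0\}$ if and only if $M$ has infinite algebraic codimension.

*Proof.* Condition (b) gives an infinite-dimensional subspace meeting $M$ only at zero, which proves necessity.

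Conversely, let $\{\xi_i\}$ be an orthonormal basis. Intersecting $M$ with the weakly closed sets $\{y:|\langle y,\xi_i\rangle|\ge1/j\}$ shows that $M\setminus\{0\}$ is weakly $\sigma$-compact.

A standard category argument supplies the dense subspace. For finite-dimensional $U$, the subspace $M+U$ is proper, so has empty interior. Given a countable base $\{O_n\}$ of nonempty open sets, we can therefore choose

$$v_n\in O_n\setminus(M+\operatorname{sp}\{v_1,\dots,v_{n-1}\}).$$

The span of the $v_n$ is dense and meets $M$ only at zero. ∎

**Example 3.1.** Let $X=L^2(0,1)$ and $M=\bigcup_{p>2}L^p(0,1)$. The closed balls of $L^{2+1/j}$ are bounded, closed, and convex in $X$, so $M$ is weakly $\sigma$-compact. Functions outside $M$ with disjoint supports show that its codimension is infinite. Hence, given $A$ and $\{s_N\}$, one basis gives (7) for every nonzero $x^*$ that belongs to some $L^p$ with $p>2$.

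**Example 3.2.** In the same space, let $V$ be the polynomials, and let $K$ consist of the nonzero functions vanishing almost everywhere on some subinterval. Then $K$ is disjoint from $V$. It is a countable union of closed subspaces with the origin removed, so it is weakly $\sigma$-compact. Thus, given $A$ and $\{s_N\}$, there is an orthonormal basis of polynomials, spanning all polynomials, for which (7) holds throughout $K$.

## 4. Nonconvergence with Exact Rates

Theorem 3.1 gives only lower bounds. For an exact rate on a linear class of solutions, there are constraints that are absent from Theorem 2.1.

**Theorem 4.1.** For a positive sequence $\{s_N\}$, the following are equivalent.

(a) For every $\sigma$-compact $K\subset X$, there is an orthonormal basis such that

$$\|x_N-x^*\|/s_N\to\|x^*\|\quad\text{for all }x^*\in K.\tag{12}$$

(b) $\inf s_N>0$ and $s_{N+1}/s_N\to1$.

Three lemmas precede the proof. The first uses the dyadic spectral decomposition familiar from the theory of operator ranges (Ref. 8).

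**Lemma 4.1.** Let $V$ be a dense subspace, $U\subset V$ a finite-dimensional subspace, $C\subset X$ a compact set, and $\varepsilon>0$.

(a) For some $m\ge1$, there are subspaces $E_1\subset\dots\subset E_m$ of $V\cap U^\circ$, with $\dim E_n=n$, such that

$$\|P_{E_n}x\|\le2\|x\|\quad(x\in U^\circ,\ n\le m),\qquad \|y-P_Uy-P_{E_m}y\|\le\varepsilon\quad(y\in C).$$

(b) There is $w\in V\cap U^\circ$ with $\|w\|=1$, $\|w\|_A\le\varepsilon$, and $\|P_wy\|\le\varepsilon$ for all $y\in C$.

*Proof.* On the Hilbert space $U^\circ$, write $[x,y]=\langle Bx,y\rangle$, with $B$ bounded, positive, and injective. For $i\ge0$, let $H_i$ be the spectral subspace of $B$ for $(2^{-i-1}\|B\|,2^{-i}\|B\|]$. These spaces are mutually orthogonal in both inner products, and their sum is dense in $U^\circ$. By Lemma 2.1, infinitely many are nonzero.

In each $H_i$, choose a complete $A$-orthogonal system of unit vectors. Enumerate all these vectors as $b_1,b_2,\dots$, and put $E_n:=\operatorname{sp}\{b_1,\dots,b_n\}$. Each $P_{E_n}$ leaves $H_i$ invariant and does not increase the $A$-norm. Since

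$$2^{-i-1}\|B\|\,\|x\|^2\le\|x\|_A^2\le2^{-i}\|B\|\,\|x\|^2,\qquad x\in H_i,$$

its norm is at most $\sqrt2$ on each $H_i$, and hence on $U^\circ$. It follows that $P_{E_n}\to I$ uniformly on compact subsets of $U^\circ$.

Because $P_{E_n}y=P_{E_n}(y-P_Uy)$, we have, uniformly on $C$,

$$P_{E_n}y\to y-P_Uy,\qquad P_{b_n}y=P_{E_n}y-P_{E_{n-1}}y\to0.$$

Also, $\liminf\|b_n\|_A=0$. Thus, (a) and (b) hold with $\sqrt2$ and $\varepsilon/2$ in place of $2$ and $\varepsilon$, apart from membership in $V$. A small perturbation of the finitely many vectors involved moves them into $V\cap U^\circ$. ∎

The next lemma shows that adding one trial vector can create a prescribed rank-one error, which adding a second removes.

**Lemma 4.2.** In Lemma 4.1, suppose also that $C$ is nonempty, convex, and symmetric, and that $V\cap\operatorname{sp}C=\{0\}$. Let $\psi\in X$, and let $F$ be a finite-dimensional subspace. There are a two-dimensional subspace $\Pi\subset V\cap U^\circ$, a nonzero $u\in\Pi$, and a unit vector $z\perp F$ such that

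$$\|P_\Pi y\|+\|P_uy-\langle y,\psi\rangle z\|\le\varepsilon,\qquad y\in C.\tag{13}$$

*Proof.* Fix $0<\delta<1$. We first claim that some $\varphi_0\in V\cap U^\circ$ satisfies

$$|[y,\varphi_0]-\langle y,\psi\rangle|\le\delta,\qquad y\in C.$$

Otherwise, the Hahn–Banach and Riesz theorems give a finite signed measure $\nu$ on $C$ that annihilates all the functions $[\,\cdot\,,\varphi]$ with $\varphi\in V\cap U^\circ$, but does not annihilate $\langle\,\cdot\,,\psi\rangle$. The vector $a:=\int y\,d\nu(y)$ lies in $\|\nu\|C$. It is $A$-orthogonal to $V\cap U^\circ$, hence to $U^\circ$, so $a\in U$. Thus, $a\in V\cap\operatorname{sp}C=\{0\}$, contradicting $\langle a,\psi\rangle\ne0$.

Apply Lemma 4.1(b) to $U+\operatorname{sp}\{\varphi_0\}$. This gives a unit vector $h\in V$, $A$-orthogonal to that space, with

$$\|\varphi_0\|\,\|h\|_A^2\le1,\qquad |[y,h]|/\|h\|_A^2\le\delta^2\quad(y\in C).$$

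Put $\varphi:=\varphi_0+h/(\delta\|h\|_A^2)$. Since $\|\varphi\|_A^2\ge1/(\delta^2\|h\|_A^2)$, we obtain

$$|[y,\varphi]-\langle y,\psi\rangle|\le2\delta\quad(y\in C),\qquad \|\varphi\|/\|\varphi\|_A^2\le2\delta.$$

With $\rho:=\sup_C|\langle y,\psi\rangle|$, it follows that $\|P_\varphi y\|\le2\delta(\rho+2)$ on $C$.

By Lemma 4.1(b) again, choose unit vectors $w_n\in V$, $A$-orthogonal to $U$ and $\varphi$, such that $\|w_n\|_A\to0$ and $P_{w_n}y\to0$ uniformly on $C$. By (3), there are unit vectors $z_n\perp F$ with $\|z_n-w_n\|\to0$. Set

$$\Pi_n:=\operatorname{sp}\{\varphi,w_n\},\qquad u_n:=\varphi+\|\varphi\|_A^2\,w_n.$$

Since $\|u_n-\varphi\|_A\to0$, we have, uniformly on $C$,

$$P_{\Pi_n}y=P_\varphi y+o(1),\qquad P_{u_n}y=P_\varphi y+[y,\varphi]z_n+o(1).$$

For $\Pi_n,u_n,z_n$, the left side of (13) is therefore at most $4\delta(\rho+2)+2\delta+o(1)$. Take $\delta$ small and then $n$ large. ∎

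By a *schedule*, we mean a sequence $I_0=\emptyset,I_1,I_2,\dots$ of finite sets of positive integers in which each step $I_{N-1}\to I_N$ is of one of three kinds:

- an *insertion* adjoins the least integer not inserted before;
- a *deletion* removes one element;
- a *pause* changes nothing.

We require that every positive integer be inserted and later deleted, and that there be infinitely many pauses.

**Lemma 4.3.** Let $K$ be $\sigma$-compact, let $\{I_N\}$ be a schedule, and let $\psi_1,\psi_2,\ldots\in X$. There are an orthonormal basis and an orthonormal sequence $\{z_j\}$ such that

$$\Big\|x_N-x^*-\sum_{j\in I_N}\langle x^*,\psi_j\rangle z_j\Big\|\to0,\qquad x^*\in K.\tag{14}$$

*Proof.* Write $K\cup\{0\}$ as an increasing union of nonempty compact sets $K_j$. Let $C_j$ be $j$ times the closed convex hull of $K_j\cup(-K_j)$. The sets $C_j$ are compact and increasing, and $M:=\bigcup C_j$ is a subspace. Its codimension is infinite, since $X$ is not $\sigma$-compact by Baire's theorem. Corollary 3.1 gives a dense subspace $V$ with $V\cap M=\{0\}$. Fix also a dense sequence $\{v_k\}$ in $X$.

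We choose mutually $A$-orthogonal subspaces of $V$, called planes $\Pi_j$ and blocks $\Gamma_k$. At each moment, $U$ denotes the sum of all planes and blocks chosen so far. Starting from $X_0=\{0\}$, proceed according to step $N$ of the schedule.

*Insertion of $j$.* Obtain $\Pi_j,u_j,z_j$ from Lemma 4.2, with the current $U$ and

$$C=C_j,\quad \psi=\psi_j,\quad \varepsilon=2^{-j},\quad F=\operatorname{sp}\{z_1,\dots,z_{j-1}\}.$$

Put $X_N:=X_{N-1}+\operatorname{sp}\{u_j\}$.

*Deletion of $j$.* Put $X_N:=X_{N-1}+\Pi_j$.

*Pause.* If all blocks chosen so far lie in $X_{N-1}$, first choose the next block $\Gamma_k$, as follows. Denote the current $U$ by $U_k$, apply Lemma 4.1(a) with $C=C_k\cup\{v_1,\dots,v_k\}$ and $\varepsilon=2^{-k}$, and let $\Gamma_k$ be the last member of the resulting chain. Whether or not a new block was needed, form $X_N$ by adding to $X_{N-1}$ the next member of the chain of the latest block.

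Each step raises the dimension by one. Every plane and every block is eventually contained in $X_N$. Since $\operatorname{dist}(v_i,U_k+\Gamma_k)\le2^{-k}$ for $i\le k$, the union of the $X_N$ is dense.

Fix $y\in K$. It belongs to $C_j$ for all large $j$, so the numbers

$$a_j:=\|P_{\Pi_j}y\|+\|P_{u_j}y-\langle y,\psi_j\rangle z_j\|$$

are summable. Let $j_k$ be the number of planes chosen before $\Gamma_k$, so that $j_k\to\infty$. Put $y_k:=y-P_{U_k}y\in U_k^\circ$. The space $U_{k+1}$ is the $A$-orthogonal sum of $U_k$, $\Gamma_k$, and the planes $\Pi_j$ with $j_k<j\le j_{k+1}$. Hence, for large $k$,

$$\|y_{k+1}\|\le2^{-k}+\sum_{j>j_k}a_j\to0.$$

After step $N$, let $j(N)$ be the number of insertions made, let $\Gamma_k$ be the latest block, and let $E$ be the last member of its chain that has been added. By $A$-orthogonality,

$$P_{X_N}y-y=-y_k+P_Ey_k+\sum_{j_k<j\le j(N)}P_{\Pi_j}y+\sum_{j\in I_N}(P_{u_j}y-P_{\Pi_j}y).$$

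The norm in (14), for $x^*=y$, is therefore at most

$$3\|y_k\|+\sum_{j>j_k}a_j+\sum_{j\in I_N}a_j.$$

As $N\to\infty$, we have $k\to\infty$, and each fixed $j$ eventually stays outside $I_N$. All three terms tend to zero. ∎

*Proof of Theorem 4.1.* Fix an orthonormal basis $\{\xi_i\}$ of $X$.

Assume (b). For $k\ge2$, put

$$\theta_k:=\sup_{n\ge k-1}|\log(s_{n+1}/s_n)|,$$

so that $\theta_k\to0$. Choose integers $d_0=0$, $d_1=1$, $d_2,\dots$, increasing slowly enough that

$$d_k-d_{k-1}\in\{0,1\},\qquad d_k\to\infty,\qquad d_k^2\theta_k\to0.$$

Divide the steps $N=1,2,\dots$ into consecutive periods, the $k$th having length $d_k^2+d_{k-1}^2+1\le3d_k^2$. Let $\tau_k$ be the value of $s_N$ at the first step of period $k$. For $N$ in period $k\ge2$,

$$\max\{|\log(\tau_k/s_N)|,\ |\log(\tau_{k-1}/s_N)|\}\le6d_k^2\theta_k\to0.\tag{15}$$

Define a schedule as follows. In period $k$, treat the directions $i=1,\dots,d_k$ in turn. For direction $i$, insert $d_k$ new indices $j$, each with

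$$\psi_j:=\tau_k\xi_i/\sqrt{d_k}.$$

After each insertion, delete one index of direction $i$ inserted in period $k-1$, as long as any remain. End the period with a pause.

For this schedule,

$$\sum_{j\in I_N}\langle y,\psi_j\rangle^2=\sum_i\omega_i(N)\langle y,\xi_i\rangle^2,\tag{16}$$

with weights that we now compute. Let $N$ lie in period $k$, and let $i\le d_{k-1}$. If $p$ insertions and $q$ deletions have so far been made for direction $i$ in this period, then $0\le p-q\le1$, $q\le d_{k-1}$, and

$$\omega_i(N)=\tau_k^2\,\frac{p}{d_k}+\tau_{k-1}^2\Big(1-\frac{q}{d_{k-1}}\Big),\qquad \Big|\frac p{d_k}-\frac q{d_{k-1}}\Big|\le\frac1{d_k}.$$

For $i>d_{k-1}$, we have $0\le\omega_i(N)\le\tau_k^2$. By (15), the ratios $\omega_i(N)/s_N^2$ are uniformly bounded and tend to $1$ for each fixed $i$. By dominated convergence, (16) divided by $s_N^2$ tends to $\|y\|^2$.

Now take the basis given by Lemma 4.3. Since the $z_j$ are orthonormal and $\inf s_N>0$, relation (14) yields (12). This proves (a).

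Conversely, assume (a), and first take $K$ to be a two-dimensional subspace. The quadratic forms $q_N(y):=\|P_{X_N}y-y\|^2/s_N^2$ converge pointwise to $\|y\|^2$ on $K$, hence uniformly on its unit circle. Since $P_{X_{N+1}}-P_{X_N}$ has rank one, it annihilates a unit vector $y_N\in K$. Thus,

$$s_{N+1}^2\,q_{N+1}(y_N)=s_N^2\,q_N(y_N),$$

and $s_{N+1}/s_N\to1$.

Suppose, finally, that $\inf s_N=0$. Define a compact operator $D$ by $D\xi_i:=\beta_i\xi_i$, where

$$\beta_{N+1}:=\min_{n\le N}\sqrt{s_n},\qquad\beta_1:=\beta_2.$$

Apply (a) to the range of $D$, which is $\sigma$-compact. The uniform boundedness principle gives a constant $c$ with $\|(I-P_{X_N})D\|\le cs_N$ for all $N$. On the other hand, $P_{X_N}D$ annihilates a unit vector in $\operatorname{sp}\{\xi_1,\dots,\xi_{N+1}\}$, so this norm is at least $\beta_{N+1}$. There is a subsequence along which $s_N\to0$ and $\beta_{N+1}=\sqrt{s_N}$. Along it, $\sqrt{s_N}\le cs_N$, which is impossible. ∎

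For example, $s_N\equiv c>0$ gives a basis with $\|x_N-x^*\|\to c\|x^*\|$ throughout $K$. This extends the remark on bounded nonconvergence following Theorem 3.1 of Ref. 1 from one solution to any $\sigma$-compact class, such as $\bigcup_{s>0}H^s(0,1)$ in $L^2(0,1)$. The rates $\log(N+1)$, $N^\alpha$ with $\alpha>0$, and $e^{\sqrt N}$ are also attainable in (12). The rate $e^N$ is not attainable even on a two-dimensional subspace, although Theorem 2.1 realizes it for one solution.

## 5. Discussion

Condition (b) of Theorem 3.1 makes no reference to the operator. Suppose that, for one operator of our class and one basis, no solution in $K$ is the norm limit of a subsequence of its approximants. Then every operator of the class on the same space $X$ has a basis giving arbitrarily fast divergence throughout $K$. The degree of ill-posedness plays no role. Nor does smoothness of the solution help, as Example 3.1 shows, unless it is related to the trial spaces.

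The sets in Theorem 3.1(b) are of first category, since a closed set disjoint from a dense subspace is nowhere dense. This agrees with what is known about divergence of full sequences in other approximation processes; see the account in Ref. 9. Such sets can nevertheless carry all the mass of a prescribed prior. Every Borel probability measure on $X$ is carried by a $\sigma$-compact set, whose span is $\sigma$-compact and of infinite codimension. If the measure gives no mass to zero, Corollary 3.1 supplies a basis for which (7) holds almost surely.

The results also cover the Galerkin method mentioned in footnote 3 of Ref. 1. If $Y=X$ and $A$ is positive and self-adjoint, the element $x_N\in X_N$ with $Ax_N-b\perp X_N$ is the least-squares approximant of $x^*$ for $A^{1/2}$, and this operator satisfies our standing assumptions.

The bases constructed here depend on $A$, and we make no claim about any particular basis used in practice. Theorem 4.1 is proved for sets that are $\sigma$-compact in norm; we have not determined how far it extends to weakly $\sigma$-compact classes. The nonlinear question raised in Section 4 of Ref. 1 is not treated.
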